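\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pg}{\mathbb{P}_g}
\newcommand{\I}{\mathbb{I}}
\newcommand{\ovl}{\overline}
\newcommand{\vep}{\varepsilon}

\begin{document}

\title{{\bf A Short Proof of the Link between Likelihood Ratios and Large Deviations}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Chen's theorem relating likelihood ratios to large deviations. The theorem turns a bound on the likelihood ratio near a
threshold into a tail bound for every sample size, and a two-sided bound into the exact exponential rate. We derive all six of its assertions from
one lemma, proved with a two-valued weight function and the weak law of large numbers. The argument needs no moment generating function, no central
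limit theorem and no result of large deviation theory. It also shows that finite means suffice in place of the original moment assumptions, and it
covers a case that the original proof misses.
\end{abstract}

\section{Introduction}

A basic task in probability and statistics is to bound the tail probability $\Pr\{\ovl{X}_n \geq z\}$, where $\ovl{X}_n$ is the average of $n$
i.i.d.\ random variables with density $f$. The {\it likelihood ratio} (LR) method of Chen \cite{Chen13, Chen14} does this by comparing $f$ with a
second density $g$. Its starting principle \cite[Theorem 1]{Chen13} follows from a single integration and leaves nothing to simplify. The main
general theorem built on that principle is \cite[Theorem 3]{Chen13}, which connects the method with large deviation theory. That theorem is our
subject. The applications to particular distributions in \cite{Chen13} are not revisited.

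The theorem assumes an asymptotic bound on the likelihood ratio only in a window $\{z \leq \ovl{X}_n < z + \delta\}$, where $z$ is the mean of $g$.
Its conclusion concerns the whole tail, for every $n$. A proof therefore has two things to show. Under $f$, the window must be as likely as the
whole tail, on the exponential scale. Under $g$, the window must not be exponentially unlikely. The available ways of doing this are the following.

\begin{description}

\item[Exact asymptotics:] Chen \cite[Appendix B]{Chen13} compares the tails at $z$ and $z+\vep$ through Petrov's asymptotic formulas \cite{Petrov},
separately for lattice and non-lattice laws. The central limit theorem handles the window under $g$, and the Cram\'er--Chernoff theorem
\cite{Cramer, Chernoff} converts the limit into a bound for each $n$.

\item[Cram\'er's theorem:] We know of no other written proof of Chen's theorem. However, Petrov's formulas can be replaced by Cram\'er's theorem
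together with the convexity and continuity properties of its rate function \cite[Section 2.2]{DZ}. The shortest proofs of Cram\'er's theorem known
to us are those of Cerf and Petit \cite{CP}, by subadditivity and convex duality, and of Yu \cite{Yu}, by relative entropy.

\end{description}

Both routes have a cost. First, they determine the rate function and study how it varies with the threshold, although Chen's theorem concerns one
threshold and mentions no formula for that function. Second, Petrov's formulas require an exponential tilt of $f$ with mean $z$. The hypotheses of
the theorem do not guarantee such a tilt, as an example in Section 3 shows.

In this paper we keep the threshold fixed and never compute a rate function. The idea is to discount the outcomes below $z$ by a constant factor,
chosen so that the mean moves just inside the window. By the law of large numbers, the reweighted average then falls in the window with probability
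tending to one. The price per observation is the mass that survives the discount. That mass includes the whole upper tail, and it is nearly $1$ when
the mean was $z$ to begin with. These two observations are the two facts required, the first being applied to blocks of observations.

The ingredients are classical. Lower bounds by change of measure go back to Cram\'er \cite{Cramer}, and combining them with the law of large numbers
is standard \cite{DZ}. The use of blocks comes from Lanford \cite{Lanford} and Bahadur and Zabell \cite{BZ}. Our reweighted law is a mixture of the
original law and the law conditioned on the tail event, and conditioning of this kind underlies the entropy arguments of Csisz\'ar \cite{Csiszar} and
Yu \cite{Yu}. The statement of our lemma can also be deduced from Cram\'er's theorem. What we contribute is its direct proof and the observation that
it yields all of Chen's theorem.

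Section 2 recalls the principle of the LR method. Section 3 states the theorem and compares it with the original. Section 4 concludes, and Appendix A
contains the whole proof of the theorem.

We write $\I_E$ for the indicator of an event $E$, and $\ovl{X}_n$, $\ovl{Y}_k$ for the averages of $X_1, \ldots, X_n$ and $Y_1, \ldots, Y_k$. We put
$y^+ = \max\{y,0\}$, $y^- = \max\{-y,0\}$ and $\ln 0 = -\infty$. Densities are taken with respect to a common measure, so probability mass functions
are included. Inequalities between random variables are meant pointwise. The one limit theorem we use is the weak law of large numbers: averages of
i.i.d.\ integrable random variables converge in probability to their mean.

\section{Likelihood Ratio Principle}

For completeness, we record Chen's principle \cite[Theorem 1]{Chen13} together with its original proof.

\begin{theorem} \label{principle}
Let the probability measures $P$ and $Q_\vartheta$, $\vartheta \in \Theta$, have densities $f$ and $g_\vartheta$. If
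$f\, \I_E \leq \Lambda(\vartheta)\, g_\vartheta$ for every $\vartheta \in \Theta$, then
\[
P(E) \leq \inf_{\vartheta \in \Theta} \Lambda(\vartheta)\, Q_\vartheta(E) \leq \inf_{\vartheta \in \Theta} \Lambda(\vartheta).
\]
\end{theorem}

Indeed, integrating the hypothesis over $E$ gives $P(E) \leq \Lambda(\vartheta) Q_\vartheta(E) \leq \Lambda(\vartheta)$ for each $\vartheta$.

\section{From Likelihood Ratios to Large Deviations}

Let the real random variables $X, X_1, X_2, \ldots$ be i.i.d.\ with density $f$ under $\Pr$, and i.i.d.\ with density $g$ under $\Pg$. The
corresponding expectations are $\E$ and $\E_g$. Let $\rho$ be a real function on an interval containing the values of $X$. For a sequence of events
$E_n$, consider the conditions
\begin{align}
\I_{E_n} \prod_{i=1}^n f(X_i) &\leq \exp\big( n\rho(\ovl{X}_n) + o(n) \big) \prod_{i=1}^n g(X_i) && \text{for all large $n$}, \label{A} \\
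\I_{E_n} \prod_{i=1}^n g(X_i) &\leq \exp\big( -n\rho(\ovl{X}_n) + o(n) \big) \prod_{i=1}^n f(X_i) && \text{for all large $n$}. \label{B}
\end{align}
Here each $o(n)$ is a deterministic sequence with $o(n)/n \to 0$.

\begin{theorem} \label{main}
Suppose that $\mu = \E[X]$ and $z = \E_g[X]$ are finite and that $\rho$ is continuous at $z$.

\medskip\noindent
(I): Let $z \geq \mu$, and let (\ref{A}) hold with $E_n = \{z \leq \ovl{X}_n < z+\delta\}$ for some $\delta > 0$. Then
$\Pr\{\ovl{X}_n \geq z\} \leq e^{n\rho(z)}$ for every $n \geq 1$, and $\lim_{n} \frac1n \ln \Pr\{\ovl{X}_n \geq z\}$ exists in $[-\infty, \rho(z)]$.

\medskip\noindent
(II): If in (I) the same events also satisfy (\ref{B}), then the limit equals $\rho(z)$.

\medskip\noindent
(III): Let $z \leq \mu$, and let (\ref{A}) hold with $E_n = \{z-\delta < \ovl{X}_n \leq z\}$ for some $\delta > 0$. Then
$\Pr\{\ovl{X}_n \leq z\} \leq e^{n\rho(z)}$ for every $n \geq 1$, and $\lim_{n} \frac1n \ln \Pr\{\ovl{X}_n \leq z\}$ exists in $[-\infty, \rho(z)]$.

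\medskip\noindent
(IV): If in (III) the same events also satisfy (\ref{B}), then the limit equals $\rho(z)$.

\medskip\noindent
(V): Let $\rho$ be concave, with $f(X) \leq e^{\rho(X)} g(X)$. Then, for every $n \geq 1$,
\[
\Pr\{\ovl{X}_n \geq z\} \leq e^{n\rho(z)} \ \text{ if } z \geq \mu, \qquad
\Pr\{\ovl{X}_n \leq z\} \leq e^{n\rho(z)} \ \text{ if } z \leq \mu.
\]

\noindent
(VI): Let $\rho$ be affine, with $f(X) = e^{\rho(X)} g(X)$. Then, as $n \to \infty$,
\[
\tfrac1n \ln \Pr\{\ovl{X}_n \geq z\} \to \rho(z) \ \text{ if } z \geq \mu, \qquad
\tfrac1n \ln \Pr\{\ovl{X}_n \leq z\} \to \rho(z) \ \text{ if } z \leq \mu.
\]
\end{theorem}

The proof is in Appendix \ref{mainapp}. The assertions are those of \cite[Theorem 3]{Chen13}, with the same numbering. Three hypotheses of that
theorem have been dropped: finiteness of $\E[e^{sX}]$ for $s$ near $0$, finiteness of the variance under $g$, and the condition $\Pr\{X > z\} > 0$
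(or $\Pr\{X < z\} > 0$ for lower tails).

Even under those hypotheses, the original argument leaves out a case. The proof of \cite[Lemma 2]{Chen13} asserts that some exponential tilt of $f$
has mean $z$. Consider the standard type of example
\[
f(x) = C e^{-x} (1+x)^{-3}, \qquad x \geq 0,
\]
where $C$ is the normalizing constant. Here $\E[e^{sX}]$ is finite exactly for $s \leq 1$. The tilted mean $\E[X e^{sX}]/\E[e^{sX}]$ increases with
$s$ and equals $1$ at $s = 1$. Thus $\mu < 1$, and no tilt has mean $z > 1$. Yet for any $z > 1$, all the original hypotheses for the upper tail in
(V) are met by
\[
g(x) = z^{-1} e^{-x/z} \quad (x \geq 0), \qquad \rho(x) = \ln (Cz) - (1 - z^{-1})\,x.
\]
Our weight function is bounded, so this case needs no separate treatment.

\section{Conclusion}

The link between the LR method and large deviations follows from the weak law of large numbers and one bounded change of measure. Applied to block
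averages under $f$, that change of measure replaces Petrov's formulas and the Cram\'er--Chernoff theorem. Applied to single observations under $g$,
it replaces the central limit theorem. As a result, Chen's theorem holds whenever the two means are finite.

\appendix

\section{Proof of Theorem \ref{main}} \label{mainapp}

Both the upper and the lower bound come from the next lemma.

\begin{lemma} \label{window}
Let $Y, Y_1, Y_2, \ldots$ be i.i.d.\ and integrable, with $\E[Y] \leq 0$. For $\vep > 0$, put
\[
L = \liminf_{k \to \infty} \, \Pr\{0 \leq \ovl{Y}_k < \vep\}^{1/k}.
\]
Then $L \geq \Pr\{Y \geq 0\}$. If $\E[Y] = 0$, then $L = 1$.
\end{lemma}

\begin{proof}
Put $p = \Pr\{Y \geq 0\}$, $a = \E[Y^+]$ and $b = \E[Y^-]$. Then $a \leq b$, with equality when $\E[Y] = 0$. If $a = 0$, then
$\Pr\{Y_1 = \cdots = Y_k = 0\} = p^k$, so $L \geq p$; and $p = 1$ if $b = 0$ as well.

Now let $a > 0$, so that $p > 0$. Let $P$ be the law of $Y$. For $0 < t < a/b$, define a probability measure $Q$ by
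\[
dQ = \frac{w}{c}\, dP, \qquad
w(y) = \begin{cases} 1 & \text{if } y \geq 0, \\ t & \text{if } y < 0, \end{cases} \qquad
c = \E[w(Y)] \geq \max\{p, t\}.
\]
The mean of $Q$ is $(a - tb)/c$, which lies in $(0, \vep)$ once $t$ is close enough to $a/b$. Since $w \leq 1$, the product measures satisfy
$P^{\otimes k} \geq c^k Q^{\otimes k}$. For such $t$, the weak law of large numbers under $Q$ gives
\[
\Pr\{0 \leq \ovl{Y}_k < \vep\} \geq c^k\, Q^{\otimes k}\{0 \leq \ovl{Y}_k < \vep\} \geq c^k/2 \qquad \text{for all large $k$}.
\]
Hence $L \geq \max\{p, t\}$. Letting $t \uparrow a/b$, we get $L \geq \max\{p, a/b\}$, which contains both claims.
\end{proof}

We turn to the theorem. Write $p_n = \Pr\{\ovl{X}_n \geq z\}$ and fix $\eta > 0$. Choose $\vep \in (0, \delta)$ such that
$|\rho(y) - \rho(z)| \leq \eta/2$ for all $y \in [z, z+\vep)$ in the domain of $\rho$. Let $W_n = \{z \leq \ovl{X}_n < z + \vep\}$.

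\medskip\noindent
{\bf Assertion (I).} Integrating (\ref{A}) over $W_n$ gives $\Pr(W_n) \leq e^{n(\rho(z) + \eta)}$ for all large $n$. Fix $m \geq 1$ and set
\[
Y_j = \frac{X_{(j-1)m+1} + \cdots + X_{jm}}{m} - z, \qquad j \geq 1.
\]
These variables are i.i.d.\ with mean $\mu - z \leq 0$, and $\{0 \leq \ovl{Y}_k < \vep\} = W_{km}$. By Lemma \ref{window},
\[
p_m = \Pr\{Y_1 \geq 0\} \leq \liminf_{k \to \infty} \, \Pr(W_{km})^{1/k} \leq e^{m(\rho(z) + \eta)}.
\]
As $\eta$ is arbitrary, $p_m \leq e^{m\rho(z)}$ for every $m$.

The limit exists by Fekete's argument \cite{Fekete}. If $p_1 = 0$, then every $p_n$ is $0$. Otherwise, independence gives $p_{m+n} \geq p_m p_n$, and
hence $p_n \geq p_m^{\lfloor n/m \rfloor} p_1^{m}$. Thus $\liminf_n p_n^{1/n} \geq p_m^{1/m}$ for every $m$, so that
$p_n^{1/n} \to \sup_m p_m^{1/m} \leq e^{\rho(z)}$.

\medskip\noindent
{\bf Assertion (II).} Integrating (\ref{B}) over $W_n$ gives
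\[
p_n \geq \Pr(W_n) \geq e^{n(\rho(z) - \eta)}\, \Pg(W_n) \qquad \text{for all large $n$}.
\]
Under $\Pg$ the variables $X_i - z$ have mean $0$, so $\Pg(W_n)^{1/n} \to 1$ by Lemma \ref{window}. Therefore
$\lim_n p_n^{1/n} \geq e^{\rho(z) - \eta}$ for every $\eta > 0$. Together with (I), this proves (II).

\medskip\noindent
{\bf Assertions (III) and (IV).} Apply (I) and (II) to $-X$, with densities $f(-x)$ and $g(-x)$, means $-\mu$ and $-z$, and the function $\rho(-x)$.

\medskip\noindent
{\bf Assertions (V) and (VI).} Under the hypothesis of (V), concavity gives
\[
\prod_{i=1}^n f(X_i) \leq \exp\Big( \sum_{i=1}^n \rho(X_i) \Big) \prod_{i=1}^n g(X_i) \leq e^{n\rho(\ovl{X}_n)} \prod_{i=1}^n g(X_i).
\]
So (\ref{A}) holds for any events $E_n$, and (I) and (III) apply. Under the hypothesis of (VI), both inequalities are equalities. Then (\ref{B}) holds
too, and (II) and (IV) apply. \qed

\end{document}
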